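\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{mechanism}{Mechanism}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{A Short Proof of the Maximum Cost Guarantee\\ for Connecting Regions Under Disruptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An obstacle cuts a line segment into two regions, each containing agents with private locations. A planner reconnects the regions by a pathway that costs $k\in[0,1)$ per unit of distance. For a point obstacle, Chan, Lin, Qin and Wang proved that their \textsc{TwoExtremeRestrict} mechanism is group strategyproof and bounded its approximation ratio for the maximum cost. Their analysis determines the optimal pathway and then estimates eight ratios in four cases. We give a short, self-contained proof of their theorem, in which the approximation bound needs neither the optimal pathway nor a case analysis. It reduces to checking an affine function at $0$ and $1$. The ratio is exactly
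\[
\frac{2(1+k)}{1+k^2+\sqrt{k^4-k^3+3k^2+k}}.
\]
The same argument recovers their upper bound for obstacles of positive length, and improves it when $0<k<1$.
\end{abstract}

\section{Introduction}\label{sec:intro}

When a flood or a construction project closes part of a road, the people on either side need a new way across. The best place for a detour or a bridge depends on where these people are. If the planner has to ask them, they may answer so as to pull the new route towards themselves.

Chan, Lin, Qin and Wang \cite{CLQW} modeled this situation on the interval $[0,1]$. An obstacle occupies $[o,o+L]$, and the planner builds an edge $(a,b)$ over it, which costs $k(b-a)$ to traverse. Each agent travels through the edge to the far end of the opposite region. For the social cost, they showed that an optimal edge can be selected truthfully. The maximum cost is harder, and calls for approximation.

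Their strongest deterministic guarantee for this objective is \cite[Theorem~6]{CLQW}, which concerns a point obstacle ($L=0$). The mechanism, \textsc{TwoExtremeRestrict}, joins the two agents nearest to the obstacle, except that it keeps each endpoint at least a fraction $c$ of its region away from the obstacle. The proof first characterizes the optimal edge, through two lemmas and a theorem. It then distinguishes four forms of the output and bounds eight ratios, four of which require a further maximization over $o$. We show that these steps can be avoided.

\subsection{Our Contribution}

We reprove \cite[Theorem~6]{CLQW} for the same mechanism and parameter, for every $k\in[0,1)$ and $o\in(0,1)$ (Theorem~\ref{thm:main}). The proof uses no outside result and rests on two observations.

First, the optimum need not be computed. A weighted sum of three agents' costs gives a lower bound on it in which the edge cancels out (Lemma~\ref{lem:opt}). One of the three can be whichever agent we are analyzing, so we never ask who has the maximum cost.

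Second, the form of the output does not matter. An agent's cost is determined by its location, the span of the edge, and the distance it must walk backwards to enter the edge. The mechanism bounds the span from below and the backward walk from above. Substituting these two bounds leaves an affine function of the agent's location, in which $o$ does not appear. The choice of $c$ makes this function vanish at $0$ and at $1$.

The mechanism, the value of $c$ and the guarantee are due to \cite{CLQW}. So is the short argument for group strategyproofness, which we include for completeness. What is new is the proof of the approximation ratio. We also observe that the ratio is attained for every $o$ (Remark~\ref{rem:tight}). For $L>0$, the same lines give \cite[Theorem~4]{CLQW}, and a strictly smaller bound when $0<k<1$ (Theorem~\ref{thm:long}). We do not revisit the social cost, randomized mechanisms, or lower bounds for arbitrary mechanisms.

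\paragraph{Organization.} Section~\ref{sec:model} fixes the notation. Section~\ref{sec:max} contains the two lemmas, and Section~\ref{sec:point} proves the main theorem. Section~\ref{sec:long} treats longer obstacles. The appendices are not needed for these results. Appendix~\ref{app:c} covers other values of $c$. Appendix~\ref{app:char} shows that one direction of the characterization in \cite[Corollary~1]{CLQW} fails as stated.

\subsection{Related Works}

\paragraph{Bridge-building.} The closest work is \cite{CLQW}, and we know of no other proof of its Theorem~6. Chan and Wang \cite{CW} studied the truthful placement of a shortcut towards an existing facility. Bridges between two parallel lines with prelocated facilities are considered in \cite{QCWZ,QWLFL,GLQF}. Those models have different costs, but the device of writing a cost with twice a positive part, which we use in \eqref{eq:cost}, also appears in \cite{GLQF}.

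\paragraph{Mechanism design.} The problem belongs to approximate mechanism design without money, introduced by Procaccia and Tennenholtz \cite{PT}. Each endpoint below is chosen by a generalized median rule in the sense of Moulin \cite{Moulin}; see \cite{BGS} for the multi-dimensional theory. Lemma~\ref{lem:opt} is an instance of the standard technique of bounding an optimum by weak linear programming duality.

\section{Model}\label{sec:model}

We use the model of \cite{CLQW}. Fix $k\in[0,1)$ and an obstacle $[o,o+L]$ with $0<o\le o+L<1$. The agents form two nonempty sets $N_1$ and $N_2$, with locations $x_i\in[0,o)$ for $i\in N_1$ and $x_i\in(o+L,1]$ for $i\in N_2$. The locations nearest to the obstacle are
\[
x_r=\max_{i\in N_1}x_i\qquad\text{and}\qquad y_l=\min_{i\in N_2}x_i .
\]
A mechanism maps the reported profile $\mathbf x$ to an edge $(a,b)\in[0,o)\times(o+L,1]$. The cost of agent $i$ is
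\[
cost(a,b,x_i)=
\begin{cases}
|x_i-a|+k(b-a)+1-b, & i\in N_1,\\
|x_i-b|+k(b-a)+a, & i\in N_2.
\end{cases}
\]
Let $MC(a,b,\mathbf x)=\max_i cost(a,b,x_i)$, and let $\OPT$ be its infimum over all $(a,b)\in\mathbb R^2$. A mechanism is an \emph{$\alpha$-approximation} if its maximum cost is at most $\alpha\cdot\OPT$ on every profile.

Agents may misreport within their own regions. A mechanism is \emph{strategyproof} if no agent can lower its cost in this way, and \emph{group strategyproof} if no joint misreport by a nonempty group strictly lowers the cost of every member. The reflection $x\mapsto1-x$ exchanges the two regions and preserves all costs.

\section{Maximum Cost}\label{sec:max}

This section holds for every $L$. We first bound the optimum and then present the mechanism.

\subsection{The Optimal Maximum Cost}

\begin{lemma}\label{lem:opt}
If an agent of $N_1$ is located at $x$, then
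\[
2\,\OPT\ \ge\ 1+k-(1-k)(y_l-x_r)-2kx .
\]
\end{lemma}

\begin{proof}
Take any $(a,b)\in\mathbb R^2$ and let $M=MC(a,b,\mathbf x)$. Using $|x-a|\ge a-x$, $|x_r-a|\ge x_r-a$ and $|y_l-b|\ge b-y_l$, we get
\begin{align*}
M&\ \ge\ cost(a,b,x)\ \ge\ 1-x-(1-k)(b-a),\\
2M&\ \ge\ cost(a,b,x_r)+cost(a,b,y_l)\ \ge\ 1-(y_l-x_r)+2k(b-a).
\end{align*}
Add $2k$ times the first line to $1-k$ times the second. The terms in $b-a$ cancel, and the claim follows.
\end{proof}

\subsection{The Mechanism}

\begin{mechanism}\label{mec}
Fix $c\in[0,1]$. On profile $\mathbf x$, return the edge $(a,b)$ given by
\[
a=\min\{x_r,\ (1-c)o\},\qquad 1-b=\min\{1-y_l,\ (1-c)(1-o-L)\}.
\]
\end{mechanism}

The definition is invariant under the reflection. For $c=0$ the output is $(x_r,y_l)$, which is the \textsc{TwoExtreme} mechanism of \cite{CLQW}. For $L=0$ we have $b=\max\{y_l,\ o+c-oc\}$, as in \textsc{TwoExtremeRestrict}.

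\begin{lemma}\label{lem:gsp}
Mechanism~\ref{mec} is group strategyproof for every $c\in[0,1]$.
\end{lemma}

\begin{proof}
Suppose a group $S$ changes the output from $(a,b)$ to $(a',b')\ne(a,b)$. By reflection, assume $d:=|a'-a|\ge|b'-b|$, so $d>0$. If $a'<a$, the largest report in $N_1$ has dropped below $a\le x_r$, so $S$ contains an agent $i$ with $x_i=x_r\ge a$. If $a'>a$, then $a<(1-c)o$ and hence $a=x_r$. Some $i\in N_1$ must belong to $S$, and $x_i\le a$. Either way the left endpoint moves away from $x_i$, and the cost of $i$ changes by
\[
d-k(a'-a)-(1-k)(b'-b)\ \ge\ d-kd-(1-k)d\ =\ 0.\qedhere
\]
\end{proof}

\section{Maximum Cost for $L=0$}\label{sec:point}

Let $L=0$, and put
\begin{equation}\label{eq:const}
w=1+k^2+\sqrt{k^4-k^3+3k^2+k},\qquad c=\frac{1-k}{w},\qquad r=\frac{1+k}{w}.
\end{equation}
Since $w\ge1+\sqrt k\ge 1+k$, we have $0<c\le r\le1$. The number $w$ is the larger root of
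\begin{equation}\label{eq:quad}
w^2-2(1+k^2)w+(1-k)(1-k^2)=0 .
\end{equation}
The product of the two roots is $(1-k)(1-k^2)$, so
\[
c=\frac{1+k^2-\sqrt{k^4-k^3+3k^2+k}}{1-k^2}.
\]
This is the parameter of \cite{CLQW}, so Mechanism~\ref{mec} with this $c$ is \textsc{TwoExtremeRestrict}. We need two identities:
\begin{equation}\label{eq:id}
r\bigl(1+k-(1-k)c\bigr)=1-(1-k)c,\qquad r(1-k)=(1+k)c .
\end{equation}
The first, multiplied by $w^2$, is \eqref{eq:quad}. The second is immediate from \eqref{eq:const}.

\begin{theorem}\label{thm:main}
Let $L=0$, $o\in(0,1)$ and $k\in[0,1)$, and take $c$ and $r$ from \eqref{eq:const}. Then \textsc{TwoExtremeRestrict} is group strategyproof and a $2r$-approximation for the maximum cost.
\end{theorem}

\begin{proof}
Group strategyproofness is Lemma~\ref{lem:gsp}. Let $(a,b)$ be the output. By reflection, it suffices to show that an agent of $N_1$, located at $x$, has cost at most $2r\,\OPT$. Let $\ell=b-a$ be the span of the edge, and let $\delta=\max\{x-a,0\}$ be the agent's backward walk. As $|x-a|=a-x+2\delta$,
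\begin{equation}\label{eq:cost}
cost(a,b,x)=1-(1-k)\ell-x+2\delta .
\end{equation}
The definition of the mechanism gives
\begin{align*}
\ell&\ge c, &&\text{since } a\le(1-c)o \text{ and } b\ge(1-c)o+c;\\
\delta&\le cx, &&\text{since } a=\min\{x_r,(1-c)o\}\ge(1-c)x;\\
y_l-x_r&\le\ell-\delta, &&\text{since } y_l\le b \text{ and } x_r\ge\max\{a,x\}=a+\delta .
\end{align*}
By the third inequality, Lemma~\ref{lem:opt} and \eqref{eq:cost}, the difference $2r\,\OPT-cost(a,b,x)$ is at least
\begin{equation}\label{eq:phi}
\Phi(\ell,\delta,x):=r\bigl[1+k-(1-k)(\ell-\delta)-2kx\bigr]-\bigl[1-(1-k)\ell-x+2\delta\bigr].
\end{equation}
The coefficient of $\ell$ is $(1-r)(1-k)\ge0$, and that of $\delta$ is $r(1-k)-2<0$. Hence $\Phi(\ell,\delta,x)\ge\Phi(c,cx,x)$. The right side is affine in $x$, and its values at $x=0$ and $x=1$ are
\[
r\bigl(1+k-(1-k)c\bigr)-\bigl(1-(1-k)c\bigr)\qquad\text{and}\qquad r(1-k)-(1+k)c .
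\]
Both are zero by \eqref{eq:id}, so $\Phi(c,cx,x)=0$ for all $x$.
\end{proof}

\begin{remark}\label{rem:compare}
The bound in \cite[Theorem~6]{CLQW} is written as $2\max\{R_1,R_2,R_3,c\}$, where
\begin{equation}\label{eq:R}
R_1=\frac{1-(1-k)c}{1+k-(1-k)c},\qquad
R_2=\frac{k(2c-c^2)+1-c^2}{2-2c+2ck},\qquad
R_3=\frac{1+2ck}{2-(1-k)c}.
\end{equation}
For $k>0$ we have $r=R_1$ by \eqref{eq:id}, so Theorem~\ref{thm:main} implies that bound. For $k=0$ we have $c=R_3=r=1$, while $R_1$ and $R_2$ read $0/0$. Omitting these two terms, both bounds equal $2$.
\end{remark}

\begin{remark}\label{rem:tight}
The ratio $2r$ is attained for every $o$. For $k>0$, put $a=(1-c)o$ and $b=a+c$, and take the profile $(0,a,b,1)$. The mechanism returns $(a,b)$, and the agent at $0$ pays $1-(1-k)c$. Under the edge $(\frac a2,\frac{1+b}2)$, every agent pays $\frac12(1+k-(1-k)c)$. The quotient is $2r$. For $k=0$ and the profile $(0,\frac o2,1)$, the output $(0,1)$ has maximum cost $\frac o2$, while the edge $(\frac o4,1)$ has maximum cost $\frac o4$.
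\end{remark}

\section{Maximum Cost for Longer Obstacles}\label{sec:long}

In the proof above, a longer obstacle changes only the lower bound on the span.

\begin{theorem}\label{thm:long}
Let $k\in[0,1)$, $L\in[0,1-o)$ and $c\in[0,1)$, and put
\[
\lambda=L+c(1-L),\qquad r=\frac{1-(1-k)\lambda}{1+k-(1-k)\lambda}.
\]
If $\bigl(2-(1-k)r\bigr)c\le1-2kr$, then Mechanism~\ref{mec} is a group strategyproof $2r$-approximation for the maximum cost.
\end{theorem}

\begin{proof}
Note that $0<r\le\frac1{1+k}$. Follow the proof of Theorem~\ref{thm:main}. Now $b\ge(1-c)(o+L)+c$, so $\ell\ge\lambda$, and the other two inequalities are unchanged. By the definition of $r$,
\[
\Phi(\ell,\delta,x)\ \ge\ \Phi(\lambda,cx,x)\ =\ x\Bigl[1-2kr-\bigl(2-(1-k)r\bigr)c\Bigr]\ \ge\ 0.\qedhere
\]
\end{proof}

At $c=0$ the hypothesis holds strictly, because $2kr\le\frac{2k}{1+k}<1$. This gives the bound $\frac{2-2(1-k)L}{1+k-(1-k)L}$ for \textsc{TwoExtreme}, which is \cite[Theorem~4]{CLQW}. By continuity, the hypothesis also holds for all small $c>0$. When $0<k<1$, the number $r$ is strictly decreasing in $c$, so these values of $c$ give a strictly smaller bound.

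\section{Conclusion}

The guarantee of \textsc{TwoExtremeRestrict} follows from one linear lower bound on the optimum and three immediate properties of the output. The two identities in \eqref{eq:id} also explain the value of $c$. By Remark~\ref{rem:tight}, a better ratio for $L=0$ requires a different mechanism. One natural candidate keeps different fractions of the two regions clear, depending on $o$. We leave its analysis, and the best ratio of a deterministic strategyproof mechanism, open.

\begin{thebibliography}{9}

\bibitem{BGS}
S.~Barber\`a, F.~Gul, and E.~Stacchetti.
Generalized median voter schemes and committees.
\emph{Journal of Economic Theory}, 61(2):262--289, 1993.

\bibitem{CLQW}
H.~Chan, J.~Lin, Z.~Qin, and C.~Wang.
Mechanism design for connecting regions under disruptions.
arXiv:2605.18626, 2026. Preliminary version in \emph{AAAI}, pages 13691--13699, 2025. Result numbers refer to the arXiv version.

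\bibitem{CW}
H.~Chan and C.~Wang.
Mechanism design for improving accessibility to public facilities.
In \emph{AAMAS}, pages 2116--2124, 2023.

\bibitem{GLQF}
X.~Geng, W.~Liu, G.~Qin, and Q.~Fang.
Mechanism design for bridge location with optional preferences.
arXiv:2609.39097, 2026.

\bibitem{Moulin}
H.~Moulin.
On strategy-proofness and single peakedness.
\emph{Public Choice}, 35(4):437--455, 1980.

\bibitem{PT}
A.~D. Procaccia and M.~Tennenholtz.
Approximate mechanism design without money.
\emph{ACM Transactions on Economics and Computation}, 1(4):1--26, 2013.

\bibitem{QWLFL}
G.~Qin, C.~Wang, J.~Lin, Q.~Fang, and W.~Liu.
Mechanism design for locating a bridge between regions with prelocated facilities.
arXiv:2607.04309, 2026.

\bibitem{QCWZ}
Z.~Qin, H.~Chan, C.~Wang, and Y.~Zhang.
Mechanism design for building optimal bridges between regions.
In \emph{TAMC}, pages 332--343, 2024.

\end{thebibliography}

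\appendix

\section{Other Values of $c$}\label{app:c}

Theorem~6 of \cite{CLQW} is stated for the parameter in \eqref{eq:const}, but its proof derives the four-term bound with $c$ left free. Lemma~\ref{lem:opt} gives this as well, with $2R_3$ replaced by $1+2kc\le2R_3$.

\begin{proposition}
Let $L=0$, $k\in[0,1)$ and $c\in[0,1]$ with $(k,c)\ne(0,1)$, and define $R_1,R_2$ by \eqref{eq:R}. Then Mechanism~\ref{mec} is a $\rho$-approximation for the maximum cost, where $\rho=\max\{2R_1,\,2R_2,\,1+2kc,\,2c\}$.
\end{proposition}

\begin{proof}
Consider an agent of $N_1$ at $x$. If $x\le a$, then $\delta=0$. Using \eqref{eq:phi} with $r=R_1\le\frac1{1+k}$, we get $\Phi(\ell,0,x)\ge\Phi(c,0,x)=(1-2kr)x\ge0$, so the cost is at most $2R_1\,\OPT$.

If $x>a$, put $t=1-c$ and $y=1-y_l$. Then $a=to\ge tx$ and $1-b\le\min\{y,t(1-x)\}$. With Lemma~\ref{lem:opt} and its reflection, this gives
\begin{align*}
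cost(a,b,x)&\le F(x,y):=k+x-(1+k)tx+(1-k)\min\{y,t(1-x)\},\\
\OPT&\ge G(x,y):=k+\tfrac{1-k}2(x+y)-k\min\{x,y\}.
\end{align*}
The point $(x,y)$ lies in the triangle $x,y\ge0$, $x+y\le1$. The lines $y=x$ and $y=t(1-x)$ cut this triangle into polygons on which $\rho G-F$ is affine. Their vertices are listed below, with $s=t/(1+t)$.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{ccccccc}
\toprule
(x,y) & (0,0) & (0,t) & (0,1) & (s,s) & (\frac12,\frac12) & (1,0)\\
\midrule
F & k & 1-(1-k)c & 1-(1-k)c & \frac{1+2kc-(1+k)c^2}{2-c} & \frac{1+2kc}2 & (1+k)c\\
G & k & \frac{1+k-(1-k)c}2 & \frac{1+k}2 & \frac{1-(1-k)c}{2-c} & \frac12 & \frac{1+k}2\\
\bottomrule
\end{array}
\]
In each column $F\le\rho G$, so the same holds on the whole triangle.
\end{proof}

\section{Remarks on the Characterization}\label{app:char}

Corollary~1 of \cite{CLQW} asserts that a mechanism is strategyproof and anonymous if and only if it is a two-dimensional generalized median mechanism. In such a mechanism, $b$ is the median of some constants and the second coordinates of the agents' most preferred edges. An agent $i\in N_1$ most prefers $(x_i,1)$, so $b$ cannot depend on the locations in $N_1$. The following example shows that the ``only if'' direction fails.

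Let $L=0$ and $o=\frac12$, and consider the anonymous mechanism
\[
(a,b)=\bigl(x_r,\ \max\{y_l,\,1-x_r\}\bigr).
\]
It returns $b=0.9$ on the profile $(0.1,0.6)$ and $b=0.8$ on $(0.2,0.6)$, so it is not a generalized median mechanism.

It is nevertheless strategyproof. If an agent of $N_1$ moves $a$ by $d$, then $a$ moves away from that agent and $b$ moves by at most $d$. The last display in the proof of Lemma~\ref{lem:gsp} shows that the agent does not gain. An agent $j\in N_2$ cannot move $a$. It can lower $b$ only if $b=y_l\le x_j$, and raise $b$ only if $x_j=y_l\le b$. So a change of $b$ by $d$ moves $b$ away from $x_j$ and adds at least $(1-k)d$ to the cost of $j$.

There is no conflict with \cite{BGS}, whose theorem concerns onto rules on the whole domain of multi-dimensional single-peaked preferences. Only a small part of that domain occurs here. Neither our proofs nor the proof of \cite[Theorem~6]{CLQW} relies on the characterization.

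\end{document}
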